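\documentclass{amsart}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title[Continuity of Large Queueing Networks]{Continuity of Large
Queueing Networks, Uniformly in the Number of Stations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider stationary single-class networks of single-server stations,
open or closed, whose service and external arrival intensities stay
within a factor $1\pm\epsilon$ of those of a Markovian product-form
network. The routing is not perturbed, but the intensities may depend on
the whole past. Suppose that $k$ stations have loads in a fixed interval
$[a,b]\subset(0,1)$, and that any further stations (in the closed case)
are bottlenecks with load at least $1-\epsilon$. We prove that, for small
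$\epsilon$, the joint queue-length distribution of the $k$ stations is
within $C\epsilon^{1/80}k$ of the product form in the $\ell^1$
Wasserstein distance. The constant $C$ and the admissible range of
$\epsilon$ depend on $a$ and $b$ only. They do not depend on the number
of stations, the routing matrix, the service rates or the number of
units. The bound controls the average error per station, and we show that
no such bound holds for every station separately.
\end{abstract}
\maketitle

\section{Introduction}\label{Intro}

A continuity theorem justifies the use of a solvable model for a system
that only resembles it. For queueing networks the usual solvable model
is the product-form network of Jackson or of Gordon and Newell, and it is
needed most when the network is large. One therefore wants to know
\textit{whether a small error, made at every station at once, can
accumulate as the network grows}. We show that, for perturbations of the
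intensities and for loads bounded away from $0$ and $1$, it cannot
accumulate on average over the stations, whatever the topology. It can
accumulate at exceptional stations.

The \textit{nominal network} has single-server stations $1,\ldots,k$ with
exponential service rates $\mu_i$. The index $0$ stands for the outside.
A unit served at station $i$ goes to $j$ with probability $p_{ij}$,
$0\le j\le k$. In an \textit{open} network, units arrive at station $j$
in a Poisson stream of rate $\alpha_j\ge0$, and every unit eventually
leaves. The throughputs solve
$\lambda_j=\alpha_j+\sum_{i\ge1}\lambda_ip_{ij}$, and the loads
$\rho_i=\lambda_i/\mu_i$ lie in $(0,1)$. The stationary distribution is
\begin{equation}\label{pi}
\pi(q)=\prod_{i=1}^k(1-\rho_i)\rho_i^{q_i},\qquad q\in\mathbb{Z}_+^k .
\end{equation}
In a \textit{closed} network $\alpha_j=p_{i0}=0$, the routing is
irreducible, and there are $N\ge1$ units. Here the load $\rho_i$ is the
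stationary probability that station $i$ is busy, and
$\lambda_i=\rho_i\mu_i$. The stationary distribution $\pi^{(N)}(q)$ is
proportional to $\prod_i\rho_i^{q_i}$ on the states with $N$ units
(see \cite{Kelly}).

Large networks have mostly been studied under an exact product form, as
in Malyshev and Yakovlev \cite{MY}, Fayolle and Lasgouttes \cite{FL}, and
Anselmi, D'Auria and Walton \cite{ADW}, or under mean-field routing, as
in Rybko and Shlosman \cite{RS} and Atar \cite{Atar}. For general service
times, Dai, Glynn and Xu \cite{DGX} obtain an asymptotic product form for
a fixed network in multi-scale heavy traffic. Our starting point is the
paper of Abramov \cite{Abramov} on the closed network of Kogan and
Liptser \cite{KL}, which has a hub and several satellites, one of them a
bottleneck. The satellites are exponential, and the service distribution
$G$ of the hub is nearly memoryless:
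\begin{equation}\label{memory}
\sup_{x,y\ge0}|G(x)-G_y(x)|<\epsilon,
\end{equation}
where $G_y$ is the residual distribution at age $y$. Abramov estimates
the resulting change in the limiting non-stationary queue-length
distribution of each non-bottleneck satellite. We ask the corresponding
stationary question for an arbitrary routing matrix, with all stations
perturbed, and for the joint distribution.

The \textit{perturbed network} is described by counting processes
$D_{ij}(t)$, the numbers of moves from $i$ to $j$ during $(0,t]$, which
have no common jumps. Its queue lengths are
$Q_i(t)=Q_i(0)+\sum_j(D_{ji}(t)-D_{ij}(t))$. With respect to some
filtration to which all these processes are adapted, $D_{ij}$ has
stochastic intensity $\mu_i(t)p_{ij}\one\{Q_i(t-)>0\}$ for $i\ge1$, and
$D_{0j}$ has stochastic intensity $\alpha_j(t)$. We call it an
\textit{$\epsilon$-perturbation} of the nominal network if the queue
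lengths and the processes $\mu_i(t)$, $\alpha_j(t)$ are jointly
stationary, there are $N$ units in the closed case, and

\smallskip
\noindent(\textbf{i})
$(1-\epsilon)\mu_i\le\mu_i(t)\le(1+\epsilon)\mu_i$;

\smallskip
\noindent(\textbf{ii})
$0\le\alpha_j(t)\le(1+\epsilon)\alpha_j$ and
$\E\alpha_j(t)\ge(1-\epsilon)\alpha_j$.

\smallskip
This class contains the generalized Jackson networks whose service and
interarrival times have hazard rates within a factor $1\pm\epsilon$ of
the nominal rates. It also allows dependent service times, rates that
depend on the state of the entire network, and random environments shared
by many stations. The lower bound in (ii) is required only in the mean.
This lets a bottleneck, which is occasionally idle, act as a source. For
a single service distribution and $\epsilon\le1/4$, condition (i) implies
\eqref{memory}. The converse is false, and our theorems do not contain
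those of \cite{Abramov}.

Our main result (Theorems \ref{open} and \ref{closed}) is the following.
If all loads lie in $[a,b]\subset(0,1)$ and
$\epsilon\le\epsilon_0(a,b)$, then $Q(0)$ can be coupled with a vector
$Q^*$ having the nominal stationary distribution so that
\begin{equation}\label{informal}
\frac1k\sum_{i=1}^k\E|Q_i(0)-Q_i^*|\le C(a,b)\,\epsilon^{1/80}.
\end{equation}
A closed network may have, in addition, any number of bottlenecks with
load at least $1-\epsilon$; these are left out of the average. Routes may
be arbitrarily long, routing probabilities arbitrarily small, and service
rates spread over arbitrarily many scales. The routing itself has to be
kept fixed: in a long series of stations, losing a fraction $\epsilon$ of
the units after each service leaves almost all stations nearly empty.

The theory of continuity of queues began with Kennedy \cite{Kennedy} and
Whitt \cite{Whitt74}. Quantitative bounds for Markov models are provided
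by strong stability \cite{Kartashov}, by the Markov reward method
\cite{vDP} and by entrywise perturbation theory \cite{OC}. Their
constants involve the speed of convergence, the bias terms or the number
of states of the given model. We know of no earlier bound on the joint
distribution that is uniform over networks. There are two obstacles to
such a bound. In a direct coupling, each service creates a discrepancy
with probability of order $\epsilon$, and the discrepancy may travel
along an arbitrarily long route. The stationary entropy production, on
the other hand, weights each station by its throughput, so it gives no
control over slow stations.

We proceed differently. We start the \textit{nominal} dynamics from the
\textit{perturbed} stationary distribution. By monotonicity, the flow
along each edge of the network changes only by a fraction $O(\epsilon)$,
however complicated the rest of the network is. Meanwhile the nominal
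dynamics dissipates only $O(k)$ entropy over all time. Hence most groups
of stations reach a local equilibrium before the two dynamics separate
there, each group on its own time scale. Finally, convexity of
$\rho/(1-\rho)$ and a bound on the mean population show that most of the
local equilibria have the nominal loads.

Several ingredients are known. The pathwise monotonicity is that of
Shanthikumar and Yao \cite{SY} and Baccelli and Foss \cite{BF}, and the
comparisons of means follow the Markov reward method. The derivation of
local equilibrium from entropy dissipation follows Guo, Papanicolaou and
Varadhan \cite{GPV}. Convexity of the mean delay was used to exclude
mixtures of rates by Mairesse and Prabhakar \cite{MP} for identical
queues in series. Coupling one coordinate at a time is a device of Marton
\cite{Marton}.

The paper is arranged as follows. Section \ref{Flows} compares the flows
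in the nominal and perturbed networks. Section \ref{Exchange} contains
the entropy estimate and two lemmas on local equilibrium. The main
results are stated and proved in Section \ref{Continuity}. The entropy
inequality is derived in the Appendix.

Throughout, $0<\epsilon\le1/10$, $e_i$ is the $i$th unit vector, and
$e_0=0$. We write $|q|=\sum_iq_i$ and $|q_S|=\sum_{i\in S}q_i$. The
nominal flows are $c_{ij}=\lambda_ip_{ij}$ for $i\ge1$ and
$c_{0j}=\alpha_j$, with $c_{00}=0$. We put $m_i=\rho_i/(1-\rho_i)$. The
letter $C$ denotes constants that depend only on $a$ and $b$.

\section{The flows in the nominal and perturbed networks}\label{Flows}

\subsection{The nominal network}
We use two standard properties.

\smallskip
\noindent(\textbf{M}) Attach to each station a list of service times and
a list of destinations, the $n$th entries being used for its $n$th
service. Attach to each external stream a list of interarrival times. If
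the times in the lists are decreased, while the destinations and the
initial state are kept, then every event occurs no later than before.
Indeed, the $n$th service at a station starts as soon as $n-1$ services
have been completed there and $n$ units have entered it, initial units
included. The claim follows by induction over the events of the slower
network, taken in order of occurrence.

\smallskip
\noindent(\textbf{P}) With exponential service, some units may be given
the lowest preemptive priority without changing the law of the
queue-length process. These units do not affect the others.

\smallskip
By (P), the stationary distributions of a closed network with $x$ and
$x+1$ units can be coupled so that the second state is the first one with
a unit added. The product form then gives, for $n\le N$, the known bound
(compare \cite{Whitt84})
\begin{equation}\label{tail}
\pi^{(N)}\{q_i\ge n\}=\prod_{x=N-n+1}^{N}\pi^{(x)}\{q_i\ge1\}\le\rho_i^n .
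\end{equation}

Fix a station $l$ and a time $t$. Let $h(q)$ be the expected number of
service completions at $l$ during $(0,t]$ when the nominal network starts
from $q$. For $q_i>0$, replacing the first service time at $i$ by zero
and using (M) gives
\begin{equation}\label{g}
g_i(q):=\one\{i=l\}+\sum_jp_{ij}h(q-e_i+e_j)-h(q)\ge0 .
\end{equation}
Put $g_i(q)=0$ if $q_i=0$. In an open network, (P) gives
\begin{equation}\label{v}
0\le v_j(q):=h(q+e_j)-h(q)\le\Gamma_{jl},
\end{equation}
where $\Gamma_{jl}$ is the expected number of visits to $l$ of a unit
that starts at $j$. Note that $\lambda_l=\sum_j\alpha_j\Gamma_{jl}$.

\subsection{The perturbed network}
Consider an $\epsilon$-perturbation. Let $\nu$ be the distribution of
$Q(0)$, let $\tilde\lambda_l=\E[\mu_l(0);Q_l(0)>0]$ be the throughput of
station $l$, and let $\tilde\alpha_j=\E\alpha_j(0)$. Let $\widehat Q(t)$
and $\widehat D_{ij}(t)$ be the queue lengths and flows of the nominal
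network started from $Q(0)$. We denote the distribution of
$\widehat Q(t)$ by $\nu_t$. The first lemma places no restriction on the
loads.

\begin{lem}\label{flow}
For every station $l$ and every $t\ge0$,
\begin{equation}\label{busy}
|\tilde\lambda_l-\lambda_l|\le\epsilon\lambda_l,\qquad
\frac{1-\epsilon}{1+\epsilon}\,\rho_l\le\nu_t\{q_l>0\}\le
\frac{1+\epsilon}{1-\epsilon}\,\rho_l .
\end{equation}
Moreover, the two networks can be coupled so that, for all $i,j$ and $t$,
\begin{equation}\label{window}
\E|D_{ij}(t)-\widehat D_{ij}(t)|\le6\epsilon c_{ij}t .
\end{equation}
\end{lem}

\begin{proof}
If a function $F$ has bounded increments, then $F(Q(1))-F(Q(0))$ is
integrable and, by stationarity, has mean zero. So the expected drift of
$F(Q)$ vanishes. In the open case, the choice $F(q)=q_l$ gives the
traffic equations. Hence
$\tilde\lambda_l=\sum_j\tilde\alpha_j\Gamma_{jl}$, which proves the first
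bound in that case.

The choice $F=h$, and the backward equation for the nominal network, give
respectively
\begin{align*}
\tilde\lambda_l&=\E\Big[\sum_i\mu_i(0)g_i(Q(0))
+\sum_j\alpha_j(0)v_j(Q(0))\Big],\\
\mu_l\nu_t\{q_l>0\}&=\E\Big[\sum_i\mu_ig_i(Q(0))
+\sum_j\alpha_jv_j(Q(0))\Big].
\end{align*}
Here and below the sums over $j$ are absent in the closed case. By (i),
(ii), \eqref{g} and \eqref{v},
\[
\frac{\tilde\lambda_l}{1+\epsilon}\le\mu_l\nu_t\{q_l>0\}\le
\frac1{1-\epsilon}\Big[\tilde\lambda_l+
\sum_j\big((1+\epsilon)\alpha_j-\tilde\alpha_j\big)\Gamma_{jl}\Big].
\]
In the open case the bracket equals $(1+\epsilon)\lambda_l$. In the
closed case the middle term tends to $\lambda_l$ as $t\to\infty$, which
proves the first bound there. In both cases \eqref{busy} follows.

By the multivariate time-change theorem \cite{BN}, counting processes
with continuous compensators and no common jumps are independent unit
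Poisson processes evaluated at those compensators. (The probability space
is enlarged if a compensator stays bounded.) Let $\Pi_{ij}$ be the
Poisson processes so obtained from the $D_{ij}$; they are independent of
$Q(0)$. For $i\ge1$, the superposition over $j$ of
$x\mapsto\Pi_{ij}(p_{ij}x)$ supplies a list of independent exponential
amounts of work and a list of independent destinations. The perturbed
server performs this work at speed $\mu_i(t)$. Let the nominal server
perform the same work at speed $\mu_i$, and treat the external streams in
the same way.

Every perturbed service or interarrival time is then at least
$(1+\epsilon)^{-1}$ times its nominal counterpart. Multiplying all these
times by a constant multiplies all event times by that constant. So (M)
gives $D_{ij}(t/(1+\epsilon))\le\widehat D_{ij}(t)$. By \eqref{busy},
\begin{align*}
\E|D_{ij}(t)-\widehat D_{ij}(t)|
&\le\E\widehat D_{ij}(t)+\E D_{ij}(t)-2\E D_{ij}\Big(\frac t{1+\epsilon}\Big)\\
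&\le\Big[\frac{1+\epsilon}{1-\epsilon}-\frac{(1-\epsilon)^2}{1+\epsilon}\Big]c_{ij}t
\le6\epsilon c_{ij}t.\qedhere
\end{align*}
\end{proof}

\begin{lem}\label{mass}
If all loads are at most $b<1$ and $\epsilon$ is small enough in terms of
$b$, then $\E|Q(0)|\le\sum_im_i+C\epsilon k$.
\end{lem}

\begin{proof}
In the closed case \eqref{tail} gives $N\le\sum_im_i$. In the open case,
consider the Markovian network with rates $(1+\epsilon)\alpha_j$ and
$(1-\epsilon)\mu_i$. It is stable, and its stationary mean population
$m'$ is at most $\sum_im_i+C\epsilon k$. Let $u(q,t)$ be its mean
population at time $t$ when it starts from $q$.

By (P), an arrival does not decrease $u$. By (M), a service completion,
averaged over the destination, does not increase $u$. It follows from
(i), (ii) and the backward equation that $u(Q(s),t-s)$, $0\le s\le t$,
has nonpositive drift. Thus $\E[\,|Q(t)|\mid Q(0)]\le u(Q(0),t)$.

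By (P) again, $u(0,t)\le m'$. Initial units that are given the lowest
priority eventually leave, so $\limsup_tu(q,t)\le m'$ for every $q$.
Stationarity and Jensen's inequality give
\[
\E\min\{|Q(0)|,n\}\le\E\min\{u(Q(0),t),n\}.
\]
Let $t\to\infty$ and then $n\to\infty$.
\end{proof}

\section{Exchange of units between the stations}\label{Exchange}

In this section all loads lie in $[a,b]\subset(0,1)$, and $\epsilon$ is
as in Lemma \ref{mass}. The measure \eqref{pi} is then defined in the
closed case too. It is invariant for the nominal dynamics on
$\mathbb{Z}_+^k$, being a mixture of the stationary distributions for
different numbers of units.

For a distribution $\sigma$ on $\mathbb{Z}_+^k$ with density
$f=\sigma/\pi$, put
\[
d_{ij}(\sigma)=\sum_q\pi(q)\,|f(q+e_i)-f(q+e_j)|,\qquad 0\le i,j\le k .
\]
This measures how far the exchange of one unit between $i$ and $j$ is
from equilibrium. It is convex in $\sigma$ and satisfies the triangle
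inequality in $i,j$. For $i\ge1$ and bounded $\psi$,
\begin{equation}\label{shift}
\sum_q\pi(q)\psi(q)f(q+e_i)=\rho_i^{-1}\E_\sigma[\psi(q-e_i);q_i>0].
\end{equation}

\begin{lem}\label{budget}
We have
$\displaystyle\sum_{i,j}c_{ij}\int_0^\infty d_{ij}(\nu_t)^2\dd t\le Ck$.
\end{lem}

\begin{proof}
Let $f_t=\nu_t/\pi$ and $H(\nu)=\sum_q\nu(q)\log f_0(q)$. The entropy
inequality, derived in the Appendix, states that
\begin{equation}\label{entropy}
\int_0^\infty\sum_{i,j}c_{ij}\sum_q\pi(q)
\Big(\sqrt{f_t(q+e_i)}-\sqrt{f_t(q+e_j)}\Big)^2\dd t\le H(\nu).
\end{equation}
By \eqref{shift}, $\sum_q\pi(q)f_t(q+e_i)\le1/a$. So, by the
Cauchy--Schwarz inequality, $d_{ij}(\nu_t)^2$ is at most $4/a$ times the
sum over $q$ in \eqref{entropy}. Finally, by Lemma \ref{mass},
\[
H(\nu)\le-\E\log\pi(Q(0))\le k\log\frac1{1-b}+\E|Q(0)|\log\frac1a\le Ck .
\qedhere
\]
\end{proof}

We need two resampling operations. For a set $S$ of stations, the Markov
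kernel $K_S$ resamples $(q_i)_{i\in S}$ from $\pi$ conditioned on the
current value of $|q_S|$. The kernel $L_i$ replaces $q_i$ by an
independent variable with its distribution under $\pi$. Both leave the
other coordinates unchanged. We write $\|\cdot\|$ for the total variation
distance, that is, half the $\ell^1$ distance.

The next lemma treats a small group of stations that exchange units
freely.

\begin{lem}\label{small}
Suppose that $S$ has at most $R$ stations and that
$d_{ij}(\sigma)\le\eta$ for all $i,j\in S$. Then, for every $n\ge1$,
\[
\|\sigma-\sigma K_S\|\le nR^2\eta+\sigma\{|q_S|>n\}.
\]
\end{lem}

\begin{proof}
Number the stations so that $S=\{1,\ldots,s\}$. Let $F_l$ be the
conditional expectation of $f$ under $\pi$ given $q_1+\cdots+q_l$ and
$q_{l+1},\ldots,q_k$. Then $F_1=f$, and $F_s$ is the density of
$\sigma K_S$. Fix $l<s$ and write $F_l=F(x,y,z)$, where
$x=q_1+\cdots+q_l$, $y=q_{l+1}$ and $z=(q_{l+2},\ldots,q_k)$. Let
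$\pi(x,y,z)$ be the distribution of these variables under $\pi$.

Given $x$, the vector $(q_1,\ldots,q_l)$ has the stationary distribution
of a closed cycle with rates $1/\rho_i$ and $x$ units. By (P), the
distribution for $x+1$ is obtained by adding one unit at a suitable
random station. Therefore
\begin{equation}\label{grad}
\sum_{x,y,z}\pi(x,y,z)\,|F(x+1,y,z)-F(x,y+1,z)|
\le\sum_{i\le l}d_{i,l+1}(\sigma)\le R\eta .
\end{equation}

Fix $z$ and $u\le n$, and put $\Phi(x)=F(x,u-x,z)$ and
$\omega(x)=\pi(x,u-x,z)$ for $0\le x\le u$. On this segment $F_{l+1}$
equals the $\omega$-weighted mean $\overline\Phi$ of $\Phi$. Convolutions
of geometric distributions are log-concave, so $\omega$ is unimodal. Let
$x^*$ be a mode. Summing increments between $x$ and $x^*$, we obtain
\[
\sum_x\omega(x)|\Phi(x)-\overline\Phi|
\le2\sum_x\omega(x)|\Phi(x)-\Phi(x^*)|
\le2n\sum_{x<u}\omega(x)|\Phi(x+1)-\Phi(x)|.
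\]
Indeed, the increment from $x$ to $x+1$ is used by at most $n$ points,
each of weight at most $\min\{\omega(x),\omega(x+1)\}$. Since
$\omega(x)\le\pi(x,u-1-x,z)$ for $x<u$, inequality \eqref{grad} gives
\[
\E_\pi\big[|F_l-F_{l+1}|;\ |q_S|\le n\big]\le2nR\eta .
\]
Sum over $l$, and note that
$\E_\pi[|F_1-F_s|;\ |q_S|>n]\le2\sigma\{|q_S|>n\}$.
\end{proof}

The last lemma treats a station that exchanges units freely with a large
group, or with the outside. The group imposes a random load $Y$ on the
station. If $Y$ is close to $\rho_i$, the queue is nearly geometric and
nearly independent of the stations outside the group. If it is not, the
mean queue length is too large.

\begin{lem}\label{large}
Let $r\ge2$ be an integer, let $A$ be a set of stations, and let
$i\notin A$ be a station. Suppose that either $B\subset A$ consists of
$r$ stations and
\[
Y=\frac{\rho_i}{r}\sum_{j\in B}\frac{\one\{q_j>0\}}{\rho_j},
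\]
or $B=\{0\}$ and $Y=\rho_i$. Assume that $d_{ij}(\sigma)\le1/r$ for all
$j\in B$ and that $|\E_\sigma Y-\rho_i|\le1/r$. Let $\sigma'$ be the
marginal of $\sigma$ on the stations outside $A$. Then
\begin{align}
\|\sigma'-\sigma'L_i\|&\le C\big(r^{-1}+\E_\sigma|Y-\rho_i|\big),\label{release}\\
\E_\sigma q_i&\ge m_i+\E_\sigma(Y-\rho_i)^2-Cr^{-1}\log^3r .\label{jensen}
\end{align}
\end{lem}

\begin{proof}
Let $|\psi|\le1$, and suppose that removing one unit from a station in
$B$ changes $\psi$ by at most $\kappa$. Apply \eqref{shift} to $i$ and to
each station $j\in B$, and average over $j$. Since $Y\le1/a$, we get
\begin{equation}\label{stein}
\big|\E_\sigma[\psi(q-e_i);q_i>0]-\E_\sigma[Y\psi(q)]\big|
\le\frac1r+\frac\kappa a .
\end{equation}
For $B=\{0\}$ the same bound follows directly from the definition of
$d_{i0}$.

Write $\sigma'(n,z)$, where $n=q_i$ and $z$ collects the other
coordinates outside $A$. Taking for $\psi$ any function of $(n,z)$
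bounded by $1$, so that $\kappa=0$, gives
\[
\sum_{n,z}|\sigma'(n+1,z)-\rho_i\sigma'(n,z)|\le
\delta:=r^{-1}+\E_\sigma|Y-\rho_i| .
\]
By iteration,
$\sum_{n,z}|\sigma'(n,z)-\rho_i^n\sigma'(0,z)|\le\delta/(1-b)$. The
measure $\rho_i^n\sigma'(0,z)$ is fixed by $L_i$, and $L_i$ contracts
$\ell^1$. This proves \eqref{release}.

Next put $X=\min\{Y,1\}$, which does not depend on $q_i$. Apply
\eqref{stein} to $\psi=X^l\one\{q_i\ge n\}$, for which
$\kappa\le l/(ar)$. This gives
\[
\E_\sigma[X^l;q_i\ge n+1]\ge\E_\sigma[YX^l;q_i\ge n]-C(l+1)/r .
\]
Starting from $l=0$ and using $Y\ge X$ at every step but the last, we
find
\[
\sigma\{q_i\ge n\}\ge\E_\sigma[YX^{n-1}]-Cn^2/r .
\]
Consequently, for every integer $M\ge2$,
\[
\E_\sigma q_i\ge\E_\sigma\phi(Y)-CM^3/r,\qquad
\phi(y)=\sum_{n=1}^My\min\{y,1\}^{n-1}.
\]
If $M$ exceeds a constant depending on $a$ and $b$, then
\begin{equation}\label{tangent}
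\phi(y)\ge\phi(\rho_i)+\phi'(\rho_i)(y-\rho_i)+(y-\rho_i)^2,
\qquad0\le y\le1/a .
\end{equation}
For $y\le1$ this holds because $\phi''\ge2$. For $y\ge1$ the left side is
at least $M$, while the right side is at most $C$.

Take $M=\lceil C\log r\rceil$, with $C$ so large that \eqref{tangent}
holds and $b^M\le1/r$. Then $\phi(\rho_i)\ge m_i-C/r$ and
$0\le\phi'(\rho_i)\le(1-b)^{-2}$. Taking expectations in \eqref{tangent}
proves \eqref{jensen}.
\end{proof}

\section{Continuity of the queue lengths}\label{Continuity}

\subsection{Statement of the main results}
Fix $0<a\le b<1$. There are constants $\epsilon_0>0$ and $C$, depending
only on $a$ and $b$, such that Theorems \ref{open}--\ref{process} hold
for all $0<\epsilon\le\epsilon_0$. Loads always refer to the nominal
network.

\begin{thm}\label{open}
Consider any $\epsilon$-perturbation of an open network whose loads all
lie in $[a,b]$. Then $Q(0)$ can be coupled with a vector $Q^*$ of
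independent geometric variables, distributed as in \eqref{pi}, so that
\[
\sum_{i=1}^k\E|Q_i(0)-Q_i^*|\le C\epsilon^{1/80}k .
\]
\end{thm}

\begin{thm}\label{closed}
Consider any $\epsilon$-perturbation of a closed network with $N$ units.
Let $V$ be the set of stations with load in $[a,b]$, and suppose that
every other station has load at least $1-\epsilon$. Then $Q(0)$ can be
coupled with a vector $Q^*$ having the distribution $\pi^{(N)}$ so that
\[
\sum_{i\in V}\E|Q_i(0)-Q_i^*|\le C\epsilon^{1/80}|V| .
\]
\end{thm}

\begin{thm}\label{process}
Under the assumptions of Theorem \ref{open}, the process $Q(t)$ can be
coupled with the stationary nominal process $Q^*(t)$ so that all but at
most $C\epsilon^{1/160}k$ stations satisfy
\[
\E|Q_i(t)-Q_i^*(t)|\le C\epsilon^{1/160}(1+\mu_it)
\qquad\text{for all }t\ge0 .
\]
\end{thm}

The exceptional stations cannot be dispensed with.

\begin{thm}\label{counter}
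For every $\epsilon>0$ and every $K<\infty$ there is an open network
without feedback, all of whose loads equal $1/2$, and an
$\epsilon$-perturbation of it in which $\E Q_i(0)>K$ for some station
$i$. The nominal mean queue length is $1$ at every station.
\end{thm}

If a transitive group of permutations of the stations preserves both the
perturbed and the nominal distribution, the couplings in Theorems
\ref{open} and \ref{closed} can be averaged over the group. The error is
then at most $C\epsilon^{1/80}$ at each station. An example is a closed
cycle of identical servers with load in $[a,b]$, in a rotation-invariant
stationary regime.

We do not claim that the exponents are optimal. The example for Theorem
\ref{counter} uses random environments shared by many stations. Whether a
bound holds at every station when all service times are independent is
not settled here.

\subsection{The interpolation and the proofs of the theorems}
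For two distributions on $\mathbb{Z}_+^k$, let $W$ be the least expected
number of unequal coordinates in a coupling of them. It satisfies the
triangle inequality. Set
\[
r=\lfloor\epsilon^{-1/36}\rfloor,\qquad R=r^2,\qquad\theta=R^{-16}.
\]
Thus $\epsilon\le R^{-18}$. We take $\epsilon_0$ so small that $r\ge2$
and Lemma \ref{mass} applies.

\begin{prop}\label{hamming}
Let all loads of an open or closed network lie in $[a,b]$. Put
$\pi^*=\pi^{(N)}$ if the network is closed and $k<R$, and $\pi^*=\pi$
otherwise. Then every $\epsilon$-perturbation with
$\epsilon\le\epsilon_0$ satisfies
\[
W(\nu,\pi^*)\le Ck\,r^{-1/2}\log^{3/2}r .
\]
\end{prop}

\begin{proof}
\textit{Step 1: time scales.} Put $\tau_*=k/\sum_{i,j}c_{ij}$ and
\[
\tau_{ij}=\tau_*+\int_0^\infty d_{ij}(\nu_t)^2\dd t .
\]
By Lemma \ref{budget},
\begin{equation}\label{tau}
\sum_{i,j}c_{ij}\tau_{ij}\le Ck .
\end{equation}
For each integer $s$, called a level, let $\mathcal G_s$ be the graph on
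$\{0,\ldots,k\}$ that joins $i$ and $j$ when $\tau_{ij}\le\theta2^s$. Let
\[
\sigma_s=2^{-s}\int_0^{2^s}\nu_t\dd t .
\]
By convexity and the Cauchy--Schwarz inequality,
$d_{ij}(\sigma_s)\le\sqrt\theta$ on every edge of $\mathcal G_s$. Hence
\begin{equation}\label{near}
d_{ij}(\sigma_s)\le R^{-7}\quad\text{if $i$ and $j$ are at distance at
most $R$ in $\mathcal G_s$.}
\end{equation}

Call a component of $\mathcal G_s$ \textit{small} if it has fewer than
$R$ vertices and does not contain $0$. Call the stations in the other
components \textit{released} at level $s$. The graphs increase with $s$,
so a released station stays released. Let $P_s$ be the kernel that
applies $K_S$ to every small component $S$ and $L_i$ to every released
station $i$.

For very negative $s$ the graph has no edges, so $\nu P_s=\nu$. For large
$s$ it joins all pairs with $c_{ij}>0$, so $\nu P_s=\pi^*$. Therefore
\begin{multline}\label{telescope}
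W(\nu,\pi^*)\le\sum_s\big[W(\nu P_{s-1},\sigma_sP_{s-1})\\
+W(\sigma_sP_{s-1},\sigma_sP_s)+W(\sigma_sP_s,\nu P_s)\big].
\end{multline}

\smallskip
\textit{Step 2: the outer terms of \eqref{telescope}.} Take the coupling
of Lemma \ref{flow} and an independent time $t$, uniform on $[0,2^s]$.
Then $Q(t)$ has distribution $\nu$ and $\widehat Q(t)$ has distribution
$\sigma_s$. The number of units in a set of stations changes only by
moves across its boundary. So \eqref{window}, summed over the small
components $S$ of $\mathcal G_{s-1}$, gives
\begin{equation}\label{beta}
\sum_S\E\big||Q_S(t)|-|\widehat Q_S(t)|\big|\le
\beta_s:=12\epsilon\,2^s\sum_{i,j:\ \tau_{ij}>\theta2^{s-1}}c_{ij}.
\end{equation}
Summing a geometric series and using \eqref{tau}, we obtain
\begin{equation}\label{sumbeta}
\sum_s\beta_s\le48\epsilon\theta^{-1}\sum_{i,j}c_{ij}\tau_{ij}\le CkR^{-2}.
\end{equation}

Every small component of $\mathcal G_s$ is a union of small components of
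$\mathcal G_{s-1}$. When either $P_{s-1}$ or $P_s$ is applied to two
states, the results can be made equal except on the small components
whose totals differ. Each outer term is thus at most $R\beta_s$. Together
they contribute at most $Ck/R$.

\smallskip
\textit{Step 3: the small components.} Let $U_s$ be the union of those
small components of $\mathcal G_{s-1}$ that are not components of
$\mathcal G_s$. Let $V_s\subset U_s$ be the set of stations first
released at level $s$. A station belongs to at most $R$ of the sets
$U_s$, since its component grows each time. It belongs to at most one of
the sets $V_s$. Both $U_s$ and $V_s$ are unions of small components of
$\mathcal G_{s-1}$. Hence \eqref{beta}, \eqref{sumbeta} and Lemma
\ref{mass} give
\begin{equation}\label{masses}
\sum_s\E_{\sigma_s}|q_{U_s}|\le CRk,\qquad
\sum_s\E_{\sigma_s}|q_{V_s}|\le\sum_im_i+CkR^{-2}.
\end{equation}

Outside $U_s$ the kernels $P_{s-1}$ and $P_s$ act in the same way. Let
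$P_s^\circ$ act in that way outside $U_s$ and leave $U_s$ unchanged. Then
$P_{s-1}$ is obtained from $P_s^\circ$ by inserting $K_S$ for each small
component $S\subset U_s$ of $\mathcal G_{s-1}$. Likewise $P_s$ is
obtained by inserting $K_S$ for each small component $S\subset U_s$ of
$\mathcal G_s$, and then $L_i$ for each $i\in V_s$. We bound the middle
term of \eqref{telescope} by adding up the costs, in the distance $W$, of
these insertions.

The distributions $\sigma_s$ and $\sigma_sK_S$ have the same marginal
outside $S$. They can therefore be coupled so that they always agree
outside $S$ and differ with probability $\|\sigma_s-\sigma_sK_S\|$. The
other kernels read and change only coordinates outside $S$, so they can
be applied identically to both. Thus inserting $K_S$ costs at most
$|S|\,\|\sigma_s-\sigma_sK_S\|$.

Apply Lemma \ref{small} with $n=R^3$ and, by \eqref{near},
$\eta=R^{-7}$. By Markov's inequality and \eqref{masses}, these
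insertions cost in total at most
\[
2\sum_s\big(R^{-2}|U_s|+R^{-2}\E_{\sigma_s}|q_{U_s}|\big)\le Ck/R .
\]
If the network is closed and $k<R$, no station is ever released, and the
proof is complete. Otherwise every station $i$ belongs to exactly one set
$V_{s(i)}$.

\smallskip
\textit{Step 4: the released stations.} Call a component of
$\mathcal G_s$ \textit{new} if it is contained in $V_s$. Insert the
kernels $L_i$, $i\in V_s$, in such an order that each station is adjacent
in $\mathcal G_s$ to $0$ or to a station released before it, except for
the first station of each new component. Call the first $r$ stations of
each new component \textit{exceptional}. New components have at least $R$
stations and are disjoint, even across levels. So there are at most
$kr/R=k/r$ exceptional stations, and each costs at most $1$.

Let $i\in V_s$ be non-exceptional. Let $A$ be the set of stations
released before $i$, at this or an earlier level. In the subgraph of
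$\mathcal G_s$ induced by $A\cup\{0,i\}$, the component of $i$ contains
$0$ or at least $r$ other stations. In a new component this follows from
the order chosen. Otherwise $i$ is connected within this subgraph to a
component of $\mathcal G_{s-1}$ that is not small. Consequently, within
distance $r$ of $i$ there is either the vertex $0$ or a set of $r$
stations of $A$. Let $B$ be $\{0\}$ or such a set, and let $Y_i$ be the
corresponding variable of Lemma \ref{large}.

The hypotheses of that lemma hold for $\sigma_s$. The first follows from
\eqref{near}, and \eqref{busy} gives
$|\E_{\sigma_s}Y_i-\rho_i|\le3\epsilon\le1/r$. The coordinates in $A$
have already been replaced by independent variables, so only the marginal
of $\sigma_s$ outside $A$ matters. By the coupling argument of Step 3 and
\eqref{release}, inserting $L_i$ costs at most
\begin{equation}\label{cost}
C\big(r^{-1}+\E_{\sigma_{s(i)}}|Y_i-\rho_i|\big).
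\end{equation}

Now sum \eqref{jensen} over the non-exceptional stations, and denote this
sum by $\sum'$. The exceptional stations contribute at most $Ck/r$ to
$\sum_im_i$. Hence the second bound in \eqref{masses} yields
\[
{\sum_i}'\,\E_{\sigma_{s(i)}}(Y_i-\rho_i)^2
\le\sum_s\E_{\sigma_s}|q_{V_s}|-{\sum_i}'\,m_i+Ck\,\frac{\log^3r}r
\le Ck\,\frac{\log^3r}r .
\]
By the Cauchy--Schwarz inequality, the costs \eqref{cost} add up to at
most $Ckr^{-1/2}\log^{3/2}r$. This completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{open}]
We argue in the setting of Proposition \ref{hamming}, so that closed
networks are included. Let $Q^*$ have distribution $\pi^*$ and be coupled
with $Q=Q(0)$ as in that proposition. By \eqref{pi} or \eqref{tail},
$\mathrm{P}\{Q_i^*\ge n\}\le b^n$. Also $\E|Q|\le\E|Q^*|+C\epsilon k$, by
Lemma \ref{mass} or because both totals equal $N$. For every integer $M$,
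\begin{align*}
\sum_i\E|Q_i-Q_i^*|
&=\E|Q|-\E|Q^*|+2\sum_i\E(Q_i^*-Q_i)^+\\
&\le C\epsilon k+2M\,W(\nu,\pi^*)+Ckb^M .
\end{align*}
With $M=\lceil C\log r\rceil$ we obtain
\begin{equation}\label{ell1}
\sum_i\E|Q_i-Q_i^*|\le Ckr^{-1/2}\log^{5/2}r\le C\epsilon^{1/80}k .
\end{equation}
For an open network $\pi^*=\pi$, and this is the assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{closed}]
The stationary nominal network is an $\epsilon$-perturbation of itself.
If $V$ contains all stations, apply \eqref{ell1} to it and to the
perturbed network, and use the triangle inequality.

Otherwise, regard the bottlenecks as the outside. The stations of $V$
then form an open nominal network with arrival rates
$\alpha_j=\sum_{i\notin V}\lambda_ip_{ij}$ and with the same throughputs
and loads as before. In the perturbed network, the intensity of arrivals
at $j$ from the bottlenecks is at most
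\[
(1+\epsilon)\sum_{i\notin V}\mu_ip_{ij}
\le\frac{1+\epsilon}{1-\epsilon}\,\alpha_j\le(1+3\epsilon)\alpha_j .
\]
Its mean is $\sum_{i\notin V}\tilde\lambda_ip_{ij}$, which is at least
$(1-\epsilon)\alpha_j$ by Lemma \ref{flow} for the closed network. So the
restriction to $V$ is a $3\epsilon$-perturbation of this open network.
The same holds for the restriction of the nominal closed network. After
decreasing $\epsilon_0$, we apply Theorem \ref{open} to both and use the
triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{process}]
By \eqref{window},
$\E|Q_i(t)-\widehat Q_i(t)|\le12\epsilon\mu_it$ at every station. It
remains to couple $\widehat Q$ with $Q^*$. Couple their initial states by
Theorem \ref{open}, and put $w_j=\E|Q_j(0)-Q_j^*(0)|$. Drive both
networks by the same external arrivals and by the same Poisson service
clocks, marked with destinations.

Regard $|\widehat Q_j-Q_j^*|$ as a number of discrepancies at $j$. No
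discrepancies are created, and two of opposite sign cancel when they
meet. A discrepancy can leave station $j$ only when the clock of $j$
rings, and it is then routed according to $(p_{jl})$. It therefore moves
along its route no faster than a \textit{free} unit, that is, one which
never waits for service.

Let $w_i(t)$ be the mean number of free units at $i$ at time $t$, when
the initial means are $w_j$ and there are no arrivals. A visit to $i$
that begins by time $t$ contributes on average at least
$(1-\mathrm{e}^{-1})/\mu_i$ to the occupation time of $i$ during
$[0,t+1/\mu_i]$. Hence
\[
\E|\widehat Q_i(t)-Q_i^*(t)|\le2\mu_i\int_0^{t+1/\mu_i}w_i(u)\dd u
\le2(1+\mu_it)\,w_i^*,
\]
where $w_i^*=\sup_{t>0}t^{-1}\int_0^tw_i(u)\dd u$.

The maps $(w_j/\rho_j)\mapsto(w_i(t)/\rho_i)$ form a positive semigroup.
It contracts $L^1$ of the measure with weights $\rho_i$, because units
are not created. It contracts $L^\infty$, because
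$\sum_j\lambda_jp_{ji}\le\lambda_i$. For such a semigroup the maximal
ergodic theorem \cite[Section VIII.7]{DS} gives
\[
\sum_{i:\ w_i^*/\rho_i>x}\rho_i\le\frac Cx\sum_jw_j,\qquad x>0 .
\]
Take $x=\epsilon^{1/160}$, and use $a\le\rho_i\le1$ and
$\sum_jw_j\le C\epsilon^{1/80}k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{counter}]
We may assume $\epsilon\le1/10$. Choose an integer $L$ with
$(1+\epsilon^2)^L>9$, and let $n$ be a large integer. The network has $L$
layers. Layer $l$ consists of $M_l=n^{2(L-l+1)}$ stations of nominal rate
$2/M_l$. Units arrive in a Poisson stream of rate $1$ and visit one
uniformly chosen station in each layer in turn. All loads equal $1/2$.

Put $T_l=M_l/n$. Let $\xi_1,\ldots,\xi_L$ be independent Markov processes
with values $\pm1$, where $\xi_l$ changes sign at rate $1/T_l$. Multiply
all service rates in layer $l$ by $1+\epsilon\xi_l(t)$. The drift
argument in Lemma \ref{mass} bounds the mean population from the empty
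state uniformly in time. So the Markov chain $(Q,\xi)$ has a stationary
version, and this is an $\epsilon$-perturbation.

Suppose that $\E Q_i(0)\le K$ for all stations and all $n$. Let $Z_l$ be
the number of units in layer $l$, so that $\E Z_l\le KM_l$. Let $Y_l$ be
twice the fraction of busy stations in that layer. The output intensity
of the layer is $X_l=(1+\epsilon\xi_l)Y_l\le3$, and we put $X_0=1$. In
every state, the sum over all transitions of rate times absolute jump is
$O(1/M_l)$ for $Y_l$ and $O(1/T_l)$ for $X_l$.

The stationary drifts of $\xi_lY_l^2$, $\xi_lY_lX_{l-1}$ and
$Z_lX_{l-1}$ vanish. We have $T_l/M_l=1/n$ and, for $l\ge2$,
$M_l/T_{l-1}=1/n$. The three drift identities therefore give, as
$n\to\infty$,
\[
\E\,\xi_lY_l^2=O(1/n),\qquad\E\,\xi_lY_lX_{l-1}=O(1/n),\qquad
\E\,X_{l-1}(X_{l-1}-X_l)=O(1/n).
\]
The last two relations show that
$\E X_{l-1}Y_l=\E X_{l-1}^2+O(1/n)$. Since
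$Y_l^2\ge2X_{l-1}Y_l-X_{l-1}^2$, the first one then yields
\[
\E X_l^2=(1+\epsilon^2)\E Y_l^2+O(1/n)
\ge(1+\epsilon^2)\E X_{l-1}^2-O(1/n).
\]
Thus $\E X_L^2>9$ for large $n$, which contradicts $X_L\le3$.
\end{proof}

\appendix
\section*{Appendix: Derivation of \eqref{entropy}}

Let $\Lambda(x,y)$ be the transition rates of the nominal network. The
total rate out of a state is bounded, and $\pi$ is invariant. Suppose
first that $f_0$ lies between two positive constants. Then $f_t$ lies
between the same constants, and all the series below converge absolutely.
Invariance gives $\sum_{x,y}\pi(x)\Lambda(x,y)(f_t(y)-f_t(x))=0$. Hence,
by the forward equation,
\begin{align*}
-\frac{\mathrm{d}}{\mathrm{d}t}H(\nu_t)
&=\sum_{x,y}\pi(x)\Lambda(x,y)
\Big[f_t(x)\log\frac{f_t(x)}{f_t(y)}-f_t(x)+f_t(y)\Big]\\
&\ge\sum_{x,y}\pi(x)\Lambda(x,y)\Big(\sqrt{f_t(x)}-\sqrt{f_t(y)}\Big)^2 .
\end{align*}
Here we used $u\log(u/v)\ge2u-2\sqrt{uv}$. A move from $i$ to $j$ leads
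from a state $x=q+e_i$ to $y=q+e_j$, and its weight $\pi(x)\Lambda(x,y)$
equals $\pi(q)c_{ij}$. Since $H\ge0$, integration over $t$ proves
\eqref{entropy}.

For a general density $f_0$ with finite entropy, apply this to the
density proportional to $\min\{f_0,n\}+1/n$. As $n\to\infty$, these
densities converge to $f_0$ in $L^1(\pi)$, so their evolutions converge
to $f_t$ pointwise. Their entropies converge to $H(\nu)$ by dominated
convergence. Fatou's lemma gives \eqref{entropy}.

\end{document}
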